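# THE MAXIMAL ORDER OF DERIVATIVE-FREE ITERATIONS WITH ADDITIVE WEIGHT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many root-finding iterations end with a secant-like correction multiplied by a sum of one-variable functions of ratios of function values. With four evaluations, such additive weights can give the optimal order. We determine what they can give with $n\ge5$ evaluations. We consider Steffensen-type cycles without memory whose nodes are given by analytic formulas and have increasing orders. The last step uses one divided difference, its weight functions are power series with coefficients rational in the initial divided difference, and order refers to a generic function. The maximal order is exactly $7\cdot2^{n-4}$. Allowing terms in two ratios restores the optimal order $2^{n-1}$. If the weight is additive and the divided difference joins the last node to a starting node, as in Soleymani's seventh-order families, the maximum is $5\cdot2^{n-4}+4$ for $n\ge13$.

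**Keywords:** derivative-free methods, weight functions, order barriers.

**Mathematics Subject Classification:** 65H05.

## 1. INTRODUCTION

Weight functions are a standard way to raise the order of an iteration for a simple zero $\alpha$ of $f$. One appends a step to a known method, multiplies its correction by an undetermined weight, and solves for the Taylor coefficients of that weight. If the calculation falls short of the desired order, it does not show whether the weight or the earlier steps are responsible.

Soleymani [7, (3.10)] chose a sum of one-variable functions as the weight. For nodes $x_0,\dots,x_k$ with values $f_i=f(x_i)$, the general step of this kind is

$$x_{k+1}=x_k-\frac{f_k}{f[x_j,x_l]}\,W,\qquad W=\sum_{i<m\le k}G_{mi}\Big(\frac{f_m}{f_i}\Big),\qquad j<l\le k. \tag{1.1}$$

We call $W$ an *additive weight*. The families in [7] have $l=k=3$ and $j\in\{0,1\}$.

We ask for the highest order that (1.1) can give with $n=k+1$ evaluations when the earlier steps may also be chosen freely. For the Steffensen-type cycles defined in Section 3, which use analytic formulas and nodes of increasing order, we prove the following.

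- For every $n\ge5$, the maximum is $7\cdot2^{n-4}$, seven eighths of the optimal order.
- If each term of $W$ may depend on two ratios, the maximum is $2^{n-1}$.
- If $W$ is additive, $l=k$ and $j\in\{0,1\}$, the maximum is $5\cdot2^{n-4}+4$ for every $n\ge13$.

Section 2 reviews earlier work. Section 3 gives the schemes and proofs, Section 4 compares the orders, and Section 5 states what remains open.

## 2. LITERATURE REVIEW

Kung and Traub [5] obtained order $2^{n-1}$ from $n$ function values by inverse interpolation and conjectured that no method without memory does better. Woźniakowski [9] proved this bound for Hermitian information, and Colbrook [3] recently proved the full conjecture. These results constrain the information used by a method, but not the form of its formulas.

For four evaluations, simple weights lose nothing. Besides the seventh-order families of [7], there are eighth-order derivative-free classes such as those of Soleymani and Shateyi [8]. Sharifi, Salimi, Siegmund and Lotfi [6, (3.2)] give an eighth-order method with one derivative and additive weights.

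At order sixteen, multivariate weights appear, for instance in the work of Geum and Kim [4]. Artidiello et al. [1] use functions of three variables, and [6] uses a sum of functions of up to four variables. These papers give sufficient conditions for particular schemes. We know of no earlier barrier for additive weights that allows arbitrary preceding steps and any number of evaluations.

Our main tool is an infinitesimal version of a classical argument: perturb the function by a polynomial that vanishes at the points already sampled [2, 5, 9]. We apply it at several nodes in succession and compare its effects on the actual weight and on the ideal one. Our constructions modify the inverse interpolation of [5].

## 3. ORDER BARRIERS AND EXTREMAL SCHEMES

Fix a real $\beta\ne0$. A cycle starts with $x_0$ and $x_1=x_0+\beta f_0$. Put
$$\lambda=f_1/f_0=1+\beta f[x_0,x_1].$$
A *constant* means an element of $\mathbb R(\lambda)$. This allows the coefficients depending on $f[x_0,x_1]$ that occur in [7].

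Each $x_m$, $2\le m\le k$, is obtained from $x_0,f_0,\dots,f_{m-1}$ by a fixed finite formula. The formula may use constants, arithmetic operations, and power series with constant coefficients evaluated at quantities tending to zero. The functions $G_{mi}$ in (1.1), where $m\ge2$, are also power series with constant coefficients. Since $f_m/f_0=\lambda f_m/f_1$, we may assume $i\ge1$ there.

Let
$$g(y)=f^{-1}(y)=a_0+a_1y+a_2y^2+\cdots,\qquad a_0=\alpha,\quad \kappa=a_2/a_1,\quad \varepsilon=f_0 .$$
As in the derivation of an error equation, we treat the Taylor coefficients as indeterminates. All quantities then lie in $\mathbb R(a_0,a_1,\dots)((\varepsilon))$. We write $v$ for the order in $\varepsilon$, and $U=O(V)$ for $v(U)\ge v(V)$. Nonzero constants have order zero, because $\lambda=1+\beta/a_1+O(\varepsilon)$.

Put $p_m=v(x_m-\alpha)=v(f_m)$ and $S_m=p_0+\dots+p_m$. We require
$$1=p_0=p_1<p_2<\dots<p_k,$$
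so that the ratios in (1.1) tend to zero. The *order* of the cycle is $p=p_{k+1}$, the exponent in its error equation. We also use
$$H=2^{k-3}=2^{n-4},\quad t_m=\frac{f_m}{f_{m-1}},\quad t=t_k,\quad\tau=t_{k-1},\quad\theta=t_{k-2},\quad u_i=\frac{f_{k-1}}{f_i}.$$
Thus $u_{k-1}=1$, $u_{k-2}=\tau$, and $u_i=O(\tau\theta)$ for $i\le k-3$.

Since $1/f[x_j,x_l]=g[f_j,f_l]$, the weight that would give the exact root is
$$W^*=\frac{g[0,f_k]}{g[f_j,f_l]}=1-\kappa(f_j+f_l-f_k)+O(f_j^2). \tag{3.1}$$
With $E=W^*-W$ we have
$$x_{k+1}-\alpha=f_k\,g[f_j,f_l]\,E,\qquad p=p_k+v(E). \tag{3.2}$$

For a given $m$, let $\sigma_i$ be the $i$th elementary symmetric function of $1/f_0,\dots,1/f_{m-1}$, and let $\Pi_m=\prod_{i<m}(1-f_m/f_i)^{-1}$.

**Lemma 3.1.** (i) *For $1\le m\le k+1$ we have $p_m\le S_{m-1}$. Hence $S_m\le2S_{m-1}\le2^m$ and $p_m\le S_m/2$, and $v(t_m)\le S_{m-2}$ for $m\ge2$.*

(ii) *For $2\le m\le k$ there is a derivation $\partial_m$ that annihilates the constants, $x_0,\dots,x_m$ and $f_0,\dots,f_{m-1}$, and satisfies*
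$$\partial_mf_m=f_{m-1},\qquad v(\partial_mU)\ge v(U)-S_{m-2},\qquad \partial_ma_i=(-1)^{i+1}g'(f_m)\Pi_mf_{m-1}\sigma_i .$$
*In particular, $\partial_m\kappa=O(1/f_{m-2})$.*

*Proof.* Write $q(y)=\prod_{i<m}(y-f_i)=\sum q_iy^i$. Let $D=\sum q_i\,\partial/\partial a_i$, with $\varepsilon$ held fixed. Then $D$ does not lower orders, and
$$Dx_i=q(f_i)+g'(f_i)Df_i .$$
We have $Df_0=0$, so $Dx_0=0$. If $D$ annihilates $x_0,f_0,\dots,f_{i-1}$, then it annihilates $x_i$, and also $f_i$ when $i<m$. Therefore $D(x_m-\alpha)=-q(0)$, which has order $S_{m-1}$. This proves (i).

For (ii), note that $Df_m=-q(f_m)/g'(f_m)$ and $q(0)/q(f_m)=\Pi_m$, and take $\partial_m=-f_{m-1}g'(f_m)q(f_m)^{-1}D$. ∎

Logarithmic differentiation of $g[0,f_k]=(x_k-\alpha)/f_k$ and $g[f_j,f_l]=(x_j-x_l)/(f_j-f_l)$ now gives, for an additive weight,
$$\partial_kE=W^*\Big(\frac{\Pi_k-1}{t}-\frac{\chi u_j}{1-tu_j}\Big)-\sum_{i=1}^{k-1}u_iG_{ki}'(tu_i)+O(f_{k-1}). \tag{3.3}$$
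Here $\Pi_k=\prod_{i<k}(1-tu_i)^{-1}$, and $\chi$ is $1$ if $l=k$ and $0$ otherwise. We abbreviate
$$G=G_{k,k-1},\qquad J=G_{k-1,k-2},\qquad b=G_{k,k-2}'(0),$$
and write $W^0$ for $W$ with $f_k$ replaced by zero.

For the constructions, call $x_0,\dots,x_{m-1}$ *optimal* if $p_i=2^{i-1}$ for $1\le i<m$. Let $P(y)=\sum P_iy^i$ be the polynomial of degree less than $m$ with $P(f_i)=x_i$ for $i<m$, and put $\delta=\alpha-P_0$. The interpolation remainder is
$$g(y)-P(y)=\delta\,(1+O(y))\prod_{i<m}(1-y/f_i). \tag{3.4}$$
For optimal nodes and $m\ge2$, we have $v(\delta)=2^{m-1}=2p_{m-1}$ and
$$a_1=P_1-\delta\sigma_1+O(\delta)=P_1+O(f_{m-1}),\qquad a_2=P_2+\delta\sigma_2+O(f_{m-1}). \tag{3.5}$$
The Kung–Traub choice $x_m=P_0$ keeps the nodes optimal. The next lemma displaces this node so that its function value records $\kappa$.

**Lemma 3.2.** *Let $m\ge3$, let $x_0,\dots,x_{m-1}$ be optimal, and put $s_m=\sum_{i\le m-2}1/f_i$. If $K=O(1)$ and*
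$$x_m=P_0-(P_2+KP_1)f_{m-1}/s_m, \tag{3.6}$$
*then $K+s_mf_m/f_{m-1}=-\kappa+O(f_{m-1})$.*

*Proof.* We have $v(s_m)=-p_{m-2}$ and $\delta\sigma_2=\delta s_m/f_{m-1}+O(f_{m-1})$. By (3.5),
$$x_m-\alpha=-\frac{f_{m-1}}{s_m}\big(a_2+Ka_1+O(f_{m-1})\big).$$
Divide by $g[0,f_m]=a_1+O(f_{m-1})$. ∎

For our first scheme, take the Kung–Traub nodes $x_0,\dots,x_{k-1}$ and finish with
$$x_k=P_0-\frac{P_2f_{k-1}}{s_k},\qquad x_{k+1}=x_k-\frac{f_k}{f[x_{k-1},x_k]}\Big(1+\sum_{i=0}^{k-2}\frac{f_k}{f_i}\Big). \tag{3.7}$$

**Theorem 3.3.** *Let $n\ge5$. Every cycle ending with (1.1) satisfies*
$$p\le7S_{k-3}\le7\cdot2^{n-4}.$$
*The scheme (3.7) has order $7\cdot2^{n-4}$.*

*Proof.* For (3.7), Lemma 3.2 with $K=0$ gives $p_k=3H$ and $W=1-\kappa f_{k-1}+O(f_{k-1}^2)$. Hence $v(E)\ge4H$ and $p\ge7H$.

For the upper bound, put $A=S_{k-3}$ and suppose that $p>7A$. Let $d_1,\dots,d_4\ge0$ be the numbers $S_{m-1}-p_m$ for $m=k-2,\dots,k+1$. Then $p=8A-4d_1-2d_2-d_3-d_4$, so
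$$4d_1+2d_2+d_3+d_4<A.$$
Moreover,
$$p_{k-2}=A-d_1,\qquad v(\theta)\ge A/2-d_1,\qquad v(\tau)=A-d_2,$$
$$v(t)=2A-d_1-d_3,\qquad v(E)=4A-2d_1-d_2-d_4 .$$
Consequently:

- $t$, $f_{k-1}$, $f_{k-2}^2$, $\tau^2$, $\tau\theta$ and $\partial_kE$ have order greater than $A$;
- $t^2$, $t\tau$, $f_{k-1}^2$ and $E$ have order greater than $2A$.

In this proof, $\equiv$ denotes congruence modulo $\varepsilon^{A+1}$. Equation (3.3) becomes
$$W^*(1+\tau-\chi u_j)\equiv G'(0)+b\tau. \tag{3.8}$$
We claim that there are constants $h,h_i$ such that
$$\kappa f_{k-2}+h\tau+\sum_{i=1}^{k-2}h_i\frac{f_{k-2}}{f_i}\equiv0. \tag{3.9}$$

Suppose first that $j\le k-2$. Then (3.8) gives $W^*\equiv1+h\tau$ for a constant $h$. By (3.1), $v(W^*-1)=p_j\le A$. Thus $p_j=v(\tau)>A/2\ge p_{k-3}$, and so $j=k-2$. Now $W^*\equiv1-\kappa f_{k-2}$, which gives (3.9) with all $h_i=0$.

If $j=k-1$, then (3.8) gives $G'(0)=0$. Hence $W-W^0=O(t^2)+O(t\tau)$, and
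$$W^0-1+\kappa f_{k-1}=O(\varepsilon^{2A+1}).$$
Apply $\partial_{k-1}$, which lowers orders by at most $A$. Since $f_{k-1}\partial_{k-1}\kappa=O(\tau\theta)$, we obtain
$$\kappa f_{k-2}+\sum_{i=1}^{k-2}\frac{f_{k-2}}{f_i}G_{k-1,i}'(u_i)\equiv0 .$$
This is (3.9) with $h=J''(0)$.

Finally, apply $\partial_{k-1}$ to (3.9). As $f_{k-2}\partial_{k-1}\kappa=O(\theta)$, we get $h=O(\varepsilon)$, so $h=0$. The nonzero terms remaining in (3.9) have distinct orders, all at most $A$, and $\kappa f_{k-2}$ is among them. They cannot cancel, which is a contradiction. ∎

Products of two ratios remove this barrier. Let $x_2=x_0-f_0/f[x_0,x_1]$, $s_2=1/f_0$ and $K_m=\sum_{i=2}^ms_if_i/f_{i-1}$. For $3\le m\le k$, define $x_m$ by (3.6) with $K=K_{m-1}$, and finish with
$$x_{k+1}=x_k-\frac{f_k}{f[x_{k-1},x_k]}\Big(1+\sum_{m=2}^k\sum_{i=0}^{m-2}\frac{f_m}{f_{m-1}}\cdot\frac{f_{k-1}}{f_i}\Big). \tag{3.10}$$

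**Theorem 3.4.** *For $n\ge5$, the scheme (3.10) has the optimal order $2^{n-1}$.*

*Proof.* The secant error formula gives $K_2=f_2/(f_0f_1)=-\kappa+O(f_1)$. Suppose that $x_0,\dots,x_{m-1}$ are optimal and $K_{m-1}=-\kappa+O(f_{m-2})$. Lemma 3.2 gives $K_m=-\kappa+O(f_{m-1})$. Subtracting, we find $s_mf_m/f_{m-1}=O(f_{m-2})$, so
$$p_m\ge p_{m-1}+2p_{m-2}=2^{m-1}.$$
Equality holds by Lemma 3.1, and the induction continues. The final weight is $1+f_{k-1}K_k=W^*+O(f_{k-1}^2)$. Hence $p=2^k$. ∎

We turn to the divided differences used in [7].

**Theorem 3.5.** *Let $n\ge5$, and let a cycle end with (1.1), where $l=k$ and $j\in\{0,1\}$.*

(i) *If $x_0,\dots,x_k$ are optimal, then $p\le2^{n-2}+5$.*

(ii) *For arbitrary nodes, $p\le6\cdot2^{n-4}+2$.*

(iii) *For arbitrary nodes and $n\ge13$, $p\le5\cdot2^{n-4}+4$.*

*Proof.* Put $\omega=a_1f_j/(x_j-\alpha)$. Then $W^*=\omega+O(f_k)$ and $v(\omega-1)=1$. In particular, $\omega$ minus any constant has order at most one. Lemma 3.1 gives
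$$\partial_m\omega=\frac{\omega}{1-t_m}+O(t_{m-1}),\qquad 3\le m\le k. \tag{3.11}$$

For optimal nodes, $v(t_3)=2$ and $v(t_4)=4$, while $f_k$ and all $t_m$ with $m>4$ are $O(\varepsilon^8)$. Thus $\partial_4E=\omega-G_{43}'(0)+O(\varepsilon^2)$. It follows that $v(E)\le S_2+1=5$, proving (i).

In general, put $\gamma=v(t)$ and $\mu=v(E)-S_{k-2}$. Lemma 3.1 and (3.2) give
$$p=p_{k-1}+\gamma+S_{k-2}+\mu,\qquad \gamma\le S_{k-2}\le2H,\qquad \mu\le p_{k-1}\le2H, \tag{3.12}$$
and $v(\partial_kE)\ge\mu$. Expanding (3.3), we get
$$(1-t)\partial_kE=\omega(1+\tau)-\Omega(t)-b(1-t)\tau+R+O(f_{k-1}), \tag{3.13}$$
where $\Omega(t)=(1-t)G'(t)$. Here $R$ is a power series in $\omega-1,t,u_0,\dots,u_{k-2}$ with constant coefficients. Each of its terms is divisible by $t\tau^2$ or by some $u_i$ with $i\le k-3$.

Applying $\partial_{k-1}$ to $\omega-W^0=E+O(t)$ gives a second relation,
$$\omega-(1-\tau)J'(\tau)=O(\theta)+O\big(\varepsilon^{\min(\gamma,\,v(E))-H}\big). \tag{3.14}$$

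If $\gamma\ge2$ and $v(\tau)\ge2$, then (3.13) forces $\mu\le1$. So at least one of the following holds:

- (I) $v(\tau)\ge2$ and $\mu\le1$; then $p\le p_k+S_{k-2}+1$.
- (II) $v(\tau)=1$; then $p\le2S_{k-1}=2S_{k-2}+2p_{k-2}+2$.
- (III) $\gamma=1$; then $p\le2p_{k-1}+S_{k-2}+1$.

In each case $p\le3S_{k-2}+2$, proving (ii).

For (iii), suppose that $k\ge12$ and $p\ge5H+5$.

*Choice of an early node.* Since $3S_{k-2}\ge5H+3$, the nonincreasing numbers $\xi_i=S_i/2^i$ lie in $(5/6,1]$ for $i\le k-2$. For $2\le i\le k-2$,
$$v(t_i)=2^i\big(\xi_i-\xi_{i-1}+\tfrac14\xi_{i-2}\big)\ge2^i\big(\xi_i-\tfrac34\xi_{i-1}\big)>2^i/12 .$$
Choose $m\in\{7,8,9\}$ with $\xi_m-\xi_{m+1}<1/18$. Then
$$v(t_{m+1})>2^{m+1}\big(\tfrac5{24}-\tfrac1{18}\big)=\tfrac{11}{36}2^m,$$
and $v(t_i)>2^m/3$ for $m+2\le i\le k-2$. Hence
$$v(t_{m-1}),\,v(t_m)>4,\qquad v(t_i)>S_{m-2}+4\quad(m<i\le k-2).$$

For the rest of the proof, $\partial=\partial_m$ and $\equiv$ denotes congruence modulo $\varepsilon^4$. We have $\theta\equiv0$ and $\partial\omega\equiv\omega$. Also $\partial U\equiv0$ whenever $U=O(t_i)$ with $m<i\le k-2$, and in particular whenever $U=O(\theta)$.

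Now apply $\partial$ to $W$. Terms with numerator index less than $m$ are annihilated. Those with numerator index $m$ contribute $c=G_{m,m-1}'(0)$ modulo $\varepsilon^4$. Every other ratio, apart from $t$, $\tau$ and $t\tau$, is $O(t_i)$ for some $m<i\le k-2$. Therefore, provided that $E$ and $t\tau$ are $O(\theta)$,
$$\omega-c\equiv G'(t)\,\partial t+J'(\tau)\,\partial\tau. \tag{3.15}$$
We shall also use $v(\theta)\le S_{k-4}\le H/2$.

*Case (I).* The left side of (3.14) has order at most one, so $\min(\gamma,v(E))\le H+1$. Equation (3.12) or (3.2) then gives $p\le5H+2$, a contradiction.

*Case (II).* Here $p_{k-1}\le H+1$. By (3.12),
$$\gamma+\mu\ge2H+4,\qquad \gamma\ge H+3,\qquad\mu\ge4,\qquad v(E)>\gamma .$$
Thus $t$ and $E$ are $O(\theta)$. Equation (3.13) gives $\Omega(0)=1$. With $\Omega_1=(1+b\tau)/(1+\tau)$ and $\Omega_2=(1-\tau)J'(\tau)$, equations (3.13) and (3.14) read
$$\omega=\Omega_1+O(\theta)+O(\varepsilon^\mu),\qquad \omega=\Omega_2+O(\theta)+O(\varepsilon^{\gamma-H}).$$
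One of $\mu$ and $\gamma-H$ exceeds $H/2$. For the corresponding index $i$ we have $\omega=\Omega_i+O(\theta)$, and hence $\omega\equiv\Omega_i'(\tau)\partial\tau$. Together with (3.15), this gives
$$(\omega-c)\Omega_i'(\tau)\equiv\omega J'(\tau).$$

Since $v(\tau)=1$, the series $\Omega_i$ and $\Omega_1$ agree modulo $\tau^4$, while $\Omega_2$ and $\Omega_1$ agree modulo $\tau^3$. Therefore
$$(1-\tau)(\Omega_1-c)\Omega_1'=\Omega_1^2+O(\tau^3).$$
Multiply by $(1+\tau)^2$ and compare the coefficients of $\tau^2$. The result is $-2(b-1)^2=b^2$, which has no solution in $\mathbb R(\lambda)$.

*Case (III).* By (3.12), $\mu\ge H+4$ and $p_{k-1}\ge3H/2+2$. Hence $v(\tau)\ge H/2+2$, and $\tau$, $E$ and $\partial_kE$ are $O(\theta)$. Equation (3.13) gives $\omega=\Omega(t)+O(\theta)$. Thus $\Omega(0)=1$, $\Omega'(0)\ne0$ and $\omega\equiv\Omega'(t)\partial t$. With (3.15) we obtain
$$(\omega-c)\Omega'(t)\equiv\omega G'(t)\equiv\frac{\omega^2}{1-t}. \tag{3.16}$$

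Next use $\partial'=\partial_{k-1}$. It lowers orders by at most $H$, so it sends $E$, $(1-t)\partial_kE$ and every $O(f_{k-1})$ term to zero modulo $\varepsilon^4$. Also $\partial'\omega\equiv\omega$, $\partial'\tau=1$, and $\partial'u_i\equiv0$ for $i\le k-3$. Put $h=J'(0)$. From $\partial'E\equiv0$ we get
$$\omega\equiv(G'(t)+O(\tau))\,\partial't+bt+h .$$
As $G'(0)=1$, this shows that $\partial't=O(1)$, and hence that $\partial'R\equiv0$. Differentiating (3.13) now gives
$$2\omega\equiv\Omega'(t)\,\partial't+b(1-t).$$
Eliminating $\partial't$ by (3.16) leaves
$$\omega^2+(b+h-2c)\omega\equiv b(1-t)(2\omega-c). \tag{3.17}$$

Put $z=1/\Omega(t)$. Since $v(z-1)=1$, our congruences are identities of power series modulo $(z-1)^4$. Integrating (3.16) gives $1-t\equiv ze^{c(1-z)}$, so (3.17) becomes
$$1+(b+h-2c)z\equiv b\,\varphi(z),\qquad\varphi(z)=(2z^2-cz^3)e^{c(1-z)}.$$
The left side is a nonzero affine function. Hence $b\neq0$ and $\varphi''(1)=\varphi'''(1)=0$. But
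$$\varphi''(z)=-(cz-2)(c^2z^2-6cz+2)\,e^{c(1-z)}$$
has no multiple zero for any $c$. This contradiction proves (iii). ∎

The last case also shows how to attain the bound. The values $c=2$, $b=1/2$, $h=5/2$ satisfy (3.17) modulo $\varepsilon^3$. To realize them, we need an additive approximation of $\log\omega$.

Put $L_1=0$. For $2\le m\le k-1$, with $P$ and $\sigma_1$ formed from the first $m$ nodes, set
$$w_m=\sigma_1-\frac1{f_j},\qquad x_m=P_0+\frac{P_1}{w_m}\Big(\log\frac{P_1f_j}{x_j-P_0}-L_{m-1}\Big),\qquad L_m=L_{m-1}+w_mf_m. \tag{3.18}$$
Define analytic functions $\Omega$ and $G$ near zero by
$$1-t=\Omega^{-1}e^{2(1-1/\Omega)},\qquad\Omega(0)=1,\qquad G=\Omega-2\log\Omega .$$
Differentiation confirms that $(1-t)G'=\Omega$. The weight
$$W(t)=G(t)+\tfrac12\tau+\tfrac12t\tau+2L_{k-1} \tag{3.19}$$
is additive.

Finally, with $P$ formed from the first $k$ nodes, take
$$x_k=P(\eta),\qquad\eta=\hat tf_{k-1},\qquad\text{where}\quad W(\hat t)=\frac{P[0,\eta]}{P[f_j,\eta]}+O(\varepsilon^{4H}). \tag{3.20}$$
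Such a $\hat t=O(\varepsilon)$ is given by a finite formula. Indeed, the map
$$s\mapsto s-W(s)+P[0,sf_{k-1}]/P[f_j,sf_{k-1}]$$
preserves the quantities that are $O(\varepsilon)$ and has derivative $O(\varepsilon)$ on them. It suffices to iterate it $4H$ times from zero.

**Theorem 3.6.** *Let $n\ge7$, $l=k$ and $j\in\{0,1\}$. The cycle (3.18)–(3.20), completed by (1.1), has order at least $5\cdot2^{n-4}+4$. For $n\ge13$, this is therefore the exact maximum for additive weights with these divided differences.*

*Proof.* Suppose that $x_0,\dots,x_{m-1}$ are optimal and $L_{m-1}=\log\omega+O(f_{m-1})$, as is true for $m=2$. By (3.5), the logarithm in (3.18) equals $\log\omega+\delta w_m/a_1+O(\delta)$. Hence
$$w_m(x_m-\alpha)=a_1(\log\omega-L_{m-1})+O(\delta).$$
Since $v(w_m)=-p_{m-1}$, we get $p_m=2^{m-1}$ and $L_m=\log\omega+O(f_m)$. By induction,
$$L_{k-1}=\log\omega+O(\varepsilon^{2H}),\qquad v(\tau)=H,\qquad v(\theta)=H/2 .$$

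At the last node, $v(\delta)=4H$ and $t=O(\varepsilon)$. Put $\Delta=t-\hat t$. From $P(\eta)=g(f_k)$ and (3.4),
$$a_1f_{k-1}\Delta=-\delta\,\Pi_k^{-1}(1+O(f_{k-1})),$$
so $v(\Delta)=2H$. Using (3.4) again, together with $g[f_j,f_k]=(x_j-x_k)/(f_j-f_k)$, we find
$$g[0,f_k]=P[0,\eta]+a_1\Delta\frac{\Pi_k-1}{t}+O(\varepsilon^{4H}),\qquad g[f_j,f_k]=P[f_j,\eta]+O(\varepsilon^{4H-1}).$$
Therefore
$$E=\Delta\Big(\omega\frac{\Pi_k-1}{t}-W'(t)\Big)+O(\varepsilon^{4H-1})=\frac{\Delta\,(B+O(\tau\theta))}{1-t}+O(\varepsilon^{4H-1}),$$
where $B=\omega(1+\tau)-\Omega(t)-\frac12\tau(1-t)$.

In particular, $W=\omega+O(\tau^2)$. By (3.19),
$$(\omega-2\log\omega)-(\Omega-2\log\Omega)=\tfrac12\tau(1+t)+O(\tau^2).$$
With $z=1/\Omega(t)$, this gives $(1-2z)(\omega-\Omega)=\frac12\tau(1+t)+O(\tau^2)$. Substituting into $B$, we obtain
$$(1-2z)B=\tau\,\frac{1-z}{z}\big(1-z^2e^{2(1-z)}\big)+O(\tau^2)=O(\tau\varepsilon^3),$$
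because $z^2e^{2(1-z)}=1+O((z-1)^2)$. Since $H\ge8$, it follows that $v(E)\ge3H+3$. Together with $p_k\ge2H+1$, this gives $p\ge5H+4$. ∎

So far only the last step has been restricted. For five evaluations, the maximum in Theorem 3.3 is attained even when every step is additive:

$$\begin{cases}
x_2=x_1-\dfrac{f_1}{f[x_0,x_1]},\qquad x_3=x_2-\dfrac{f_2}{f[x_1,x_2]}\cdot\dfrac1{1-f_2/f_0},\\[3mm]
x_4=x_3-\dfrac{f_3}{f[x_2,x_3]}\,V,\qquad V=1+\lambda\Big(\dfrac{f_2}{f_1}\Big)^2+\dfrac{f_3}{f_0}+\dfrac{f_3}{f_1},\\[3mm]
x_5=x_4-\dfrac{f_4}{f[x_2,x_4]}\Big(V+\dfrac{f_4}{f_3}\Big).
\end{cases} \tag{3.21}$$

**Theorem 3.7.** *The scheme (3.21) has order fourteen. Every cycle whose steps after $x_1$ all have the form (1.1) has order at most $C\rho^n$, where $C$ is absolute and $\rho<1.95$ is the positive root of $\rho^4=\rho^3+7$.*

*Proof.* In (3.21), $x_3$ is the Kung–Traub node. It is thus given by (3.6) with
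$$K=-\frac{P_2}{P_1}=\frac{f_2}{f_0f_1+f_2^2}=\frac{f_2}{f_0f_1}+O(\varepsilon^2).$$
Lemma 3.2 gives $V=1-\kappa f_2+O(\varepsilon^4)$, so $p_4=8$.

The ideal weights of the last two steps are $Q(f_3)$ and $Q(f_4)$, where $Q(y)=1-f_2\,g[0,f_2,y]/g[f_2,y]$. They differ by $O(f_2f_3)=O(\varepsilon^6)$. By (3.2),
$$f_4/f_3=(Q(f_3)-V)(1+O(f_2)).$$
Hence $Q(f_4)-V-f_4/f_3=O(\varepsilon^6)$, and $p\ge14$. Equality follows from Theorem 3.3.

For the second statement, apply Theorem 3.3 to each initial part of the cycle. This gives $S_{m+1}\le S_m+7S_{m-3}$ for $m\ge4$, and the bound follows by induction. ∎

## 4. NUMERICAL VALUES OF THE ORDERS

Table 1 lists the values given by Section 3. Its entries come from the theorems, and no floating-point experiments are reported. The third row is an unweighted secant step after optimal nodes, whose order is $6H$ by (3.1) and (3.2).

**Table 1.** Orders with $n$ evaluations

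| Last step | $n=5$ | $n=6$ | $n=7$ | $n=8$ | $n=13$ |
|---|---|---|---|---|---|
| Additive, $j\le1$, $l=k$, optimal nodes | ≤ 13 | ≤ 21 | ≤ 37 | ≤ 69 | ≤ 2053 |
| Additive, $j\le1$, $l=k$, best nodes | ≤ 14 | ≤ 26 | 44 to 50 | 84 to 98 | 2564 |
| Unweighted secant step | 12 | 24 | 48 | 96 | 3072 |
| Additive, best divided difference and nodes | 14 | 28 | 56 | 112 | 3584 |
| Terms in two ratios, scheme (3.10) | 16 | 32 | 64 | 128 | 4096 |

For $n\ge13$, the unweighted secant step outperforms every additive weight attached to the divided differences of [7]. The efficiency index of (3.21) is $14^{1/5}\approx1.695$. This exceeds $7^{1/4}\approx1.627$ and $8^{1/4}\approx1.682$, and is below $16^{1/5}\approx1.741$.

## 5. CONCLUDING REMARKS

In the class studied here, four is the largest number of evaluations for which an additive final weight can give the optimal order. From five evaluations on, the best such weight loses exactly one eighth of that order. Multivariate terms are therefore necessary for optimality, and terms in two ratios suffice. The general schemes establish sharpness, but their earlier steps use interpolation, and we do not claim that they are cheaper than the Kung–Traub methods.

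Two questions remain. For the divided differences of [7], we have only bounded the maximal order when $5\le n\le12$. For cycles in which every step is additive, we have shown that the exponential growth rate of the order is below $1.95$, but have not determined it.
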